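# The price of stability on monotone inclusions: sharp limits for inertial proximal algorithms with predetermined coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a proximal algorithm with predetermined coefficients whose iterates are bounded for every maximally monotone operator with a zero on an infinite-dimensional Hilbert space. We determine how fast it can minimize convex functions. For the relaxed inertial proximal algorithm of Attouch–Cabot, with arbitrary nonnegative inertia, positive relaxation and unit proximal parameter, the best worst-case error after $N$ steps from distance one is asymptotic to $1/(8N)$. It is reached without inertia. For predetermined methods with arbitrary memory and proximal parameters, we find, up to absolute constants, the best error compatible with an amplification factor $M$ on monotone inclusions. For unit parameters its order is $1/(N\min\{N,1+\log M\})$. In finite dimension, still with unit parameters, convergence to the solution set for all operators with a nonempty bounded set of zeros is compatible with a rate $\varepsilon_N$ if and only if $N^2\varepsilon_N\to+\infty$.

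**Keywords** Maximally monotone operators · Inertial proximal method · Over-relaxation · Nesterov acceleration · Lower bounds

**Mathematics Subject Classification** 47H05 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximally monotone operator, with resolvent $J_{\mu A}=(I+\mu A)^{-1}$ and Yosida regularization $A_\mu=(I-J_{\mu A})/\mu$. To find a point of $\operatorname{zer}A$, Attouch and Cabot [3] study the iteration

$$
\text{(RIPA)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1}),\\
p_k=J_{\mu_kA}(y_k),\\
x_{k+1}=(1-\rho_k)y_k+\rho_kp_k,
\end{cases}\qquad k\ge1.
$$

We start it with $x_1=x_0$ and assume only that the parameters are given in advance and satisfy

$$\alpha_k\ge0,\qquad \rho_k>0,\qquad \mu_k>0. \tag{H}$$

In [3], weak convergence is proved under conditions that allow Nesterov's choice $\alpha_k=1-\alpha/k$. The closing section of that paper proposes to study $A=\partial\Psi$, with $\Psi$ closed and convex, so as to recover Nesterov's rate for the values.

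Can a single choice of parameters, under the conditions of [3] or any weaker ones, both converge for all maximally monotone operators and accelerate convex minimization? We show that it cannot. We then measure how much stability a predetermined method must give up for a given gain in speed.

### 1.1 Inertia, relaxation and acceleration

Rates must be compared at equal proximal parameters. Set

$$S_N=\sum_{k=1}^N\mu_k,\qquad Q_N=\Big(\sum_{k=1}^N\mu_k^2\Big)^{1/2}.$$

For the values, the classical proximal algorithm gives $\mathcal O(1/S_N)$ [12], and Güler's accelerated version gives $\mathcal O((\sum_{k\le N}\sqrt{\mu_k})^{-2})$ [13]. The method of Attouch–Peypouquet [5] converges for general operators and has an $\mathcal O(N^{-2})$ estimate for the values. However, it takes $\mu_k$ of order $k^2$, for which the classical algorithm gives $\mathcal O(N^{-3})$. Fast rates for (RIPA) under conditions designed for minimization are obtained in [4]. Over-relaxation without inertia is analyzed in [20,21].

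For general operators and constant $\mu_k$, the residual of the proximal algorithm has exact order $N^{-1/2}$ [11]. Anchoring or correction terms improve this to $N^{-1}$ [9,14,16], which is optimal [19]. These lower bounds are attained on operators that are not subdifferentials, so they leave open how the same algorithms perform on convex functions. The acceleration in [15] uses a decomposition of the operator, which a resolvent does not provide.

The closest earlier results in spirit show that acceleration amplifies oracle errors [10] and perturbations of the starting point [2]. Our reduction to scalar rational functions follows the spectral approach to predetermined methods, see [1,6]. To our knowledge, the cost for convex minimization of stability on monotone inclusions has not been determined before.

### 1.2 Geometrical aspects

Identify $\mathbb R^2$ with $\mathbb C$, and call *rotation* the maximally monotone operator $x\mapsto i\omega x$, with $\omega\in\mathbb R$. To minimize $c|x|$ for small $c$, an algorithm must travel far under a weak constant force. On a slow rotation, the same behavior makes it follow the tangent for too long, and its orbit spirals outward.

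Constant parameters illustrate this. The limiting speed of (RIPA) under a unit force is $\mu\rho/(1-\alpha)$. The convergence condition of [3, Remark 2.13] reads

$$\frac{\rho}{1-\alpha}<\frac{2(1-\alpha)}{1-\alpha+2\alpha^2},$$

so this speed is less than $2\mu$. We will show that boundedness on rotations imposes the same limit on average, however irregular the parameters are.

### 1.3 Presentation of the results

The following statement is a short form of Theorem 2.5 and Corollary 2.6.

**Theorem 1.1** *Under (H), suppose that $(x_k)$ is bounded for every maximally monotone operator on $\ell^2$ with a zero, and every starting point. Then there is a constant $C$ such that, for each $N$, some function $\Psi=c|\cdot|$ on $\mathbb R$ gives, from $x_0=x_1=1$,*

$$\min\{\Psi(p_N),\Psi(x_{N+1})\}-\min\Psi\ \ge\ \frac1{8S_N+CQ_N}.$$

*For constant $\mu_k$ and the values $\Psi(p_N)$, the constant $8$ is optimal, and is attained with $\alpha_k\equiv0$.*

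Longer memory can do better. For an integer $K\ge1$, define

$$\Sigma_K=\max\sum_j\Big(\sum_{k\in I_j}\mu_k\Big)^{1/2}, \tag{1}$$

where the maximum is over partitions $(I_j)$ of $\{1,\dots,N\}$ into at most $K$ intervals. A similar quantity appears in Montgomery-Smith's work on Rademacher sums [18]. Here $\Sigma_1^{-2}$ is the classical rate and $\Sigma_N^{-2}$ is Güler's rate.

Theorem 3.2 concerns all predetermined methods that multiply the distance to a zero by at most $M$. Their best worst-case error has order $\Sigma_K^{-2}$, with $K=\lfloor1+\log M\rfloor$. It is attained by extrapolating fewer than $K$ times in the whole run.

### 1.4 Organization of the paper

Section 2 treats (RIPA), and Section 3 treats methods with arbitrary memory. Section 4 characterizes, for a constant proximal parameter, the rates compatible with convergence in infinite and in finite dimension. The appendix recalls the over-relaxation estimate used to show that the constant $8$ is sharp.

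## 2 The optimal constant for (RIPA)

### 2.1 Predetermined methods and rotations

A *predetermined method* computes

$$y_k=x_0-\sum_{i<k}c_{k,i}A_{\mu_i}(y_i),\qquad \xi_N=x_0-\sum_{i\le N}c'_{N,i}A_{\mu_i}(y_i),$$

and outputs $\xi_N$ after $N$ resolvent evaluations. The real coefficients and the parameters $\mu_i>0$ do not depend on $\mathcal H$, $A$ or $x_0$. Examples include (RIPA), with output $x_{N+1}$ or $p_N$, and the methods of [9,13,14,16]. Unless stated otherwise, the output of (RIPA) is $x_{N+1}$.

We attach two quantities to such a method, with suprema taken over all Hilbert spaces.

- The *error* $\mathcal E_N$ is the supremum of $\Psi(\xi_N)-\min\Psi$ over $A=\partial\Psi$, where $\Psi$ is proper, closed and convex, and has a minimizer within distance one of $x_0$.
- The *amplification* $\mathcal M_N$ is the supremum of $\|\xi_N-z\|$ over maximally monotone $A$ and $z\in\operatorname{zer}A$ with $\|x_0-z\|\le1$.

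The method is *stable* if $(\xi_N)$ is bounded for every maximally monotone operator on $\ell^2$ with a zero, and every $x_0$.

If $A$ is multiplication by $a\in\mathbb C$, with $\operatorname{Re}a\ge0$, then $A_\mu=a/(1+\mu a)$. By induction, $\xi_N=r_N(a)x_0$, where

$$r_N(a)=\frac{P(a)}{\prod_{k\le N}(1+\mu_ka)},\qquad P\in\mathbb R[a],\quad\deg P\le N,\quad P(0)=1.$$

Put $\mathcal M_N^{\rm rot}=\sup_{\omega\in\mathbb R}|r_N(i\omega)|$. Then $1\le\mathcal M_N^{\rm rot}\le\mathcal M_N$.

**Lemma 2.1** *A stable method satisfies $\sup_N\mathcal M_N^{\rm rot}<+\infty$.*

*Proof* Let $(\omega_j)$ be dense in $\mathbb R$. On $\ell^2(\mathbb N;\mathbb C)$, viewed as a real space, take $A=\operatorname{diag}(i\omega_j)$ with its natural domain. It is monotone and $I+A$ is onto, so it is maximally monotone. The map $x_0\mapsto\xi_N$ is linear, with norm $\mathcal M_N^{\rm rot}$. Apply the Banach–Steinhaus theorem. □

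The next estimate is the classical Bernstein–Walsh argument.

**Lemma 2.2** *Let $\mathcal M_N^{\rm rot}\le M$. Then $|r_N(a)|\le M$ for $\operatorname{Re}a\ge0$. For $\operatorname{Re}a\le0$, away from the points $-1/\mu_k$,*

$$|r_N(a)|\le M\prod_{k\le N}\left|\frac{1-\mu_ka}{1+\mu_ka}\right|. \tag{2}$$

*Proof* Apply the maximum principle to $r_N$ in the right half-plane, and to $P(a)/\prod(1-\mu_ka)$ in the left half-plane. Each function is holomorphic and bounded there, and their moduli agree on the imaginary axis. □

We will combine (2) with the elementary inequality

$$\log\frac{1+t}{1-t}\le2t+t^2\le3t\qquad(0\le t\le1/2). \tag{3}$$

### 2.2 The quantities $\Lambda$ and $V$

Consider (RIPA) and fix $N$. For $i\le k$, let

$$T_{i,k}=\sum_{l=i}^k\prod_{j=i+1}^l\alpha_j,\qquad T_i=T_{i,N}.$$

In the notation of [3], $T_{i,k}=t_{i+1,k+1}$. For $i\le k\le N$ we have $1\le T_{i,k}\le T_i$. Moreover $T_N=1$ and $T_{k-1}=1+\alpha_kT_k$.

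If $a_1=0$ and $a_{k+1}=\alpha_ka_k+w_k$, solving the recursion gives

$$\sum_{l\le k+1}a_l=\sum_{i\le k}T_{i,k}w_i,\qquad \sum_{l\le k}a_l+\alpha_ka_k=\sum_{i<k}T_{i,k}w_i. \tag{4}$$

Set $b_k=\rho_k\mu_k$, $u_1=0$ and $u_{k+1}=\alpha_ku_k+b_k$. Define

$$\Lambda=\sum_{k\le N}T_kb_k,\qquad q_k=(\alpha_k+\alpha_k^2)u_k^2+b_k^2,\qquad V=\sum_{k\le N}T_kq_k.$$

Under a constant unit force, $u_k$ is the speed of the algorithm and $\Lambda$ is the distance it travels. The quantity $V$ will measure its outward drift on a slow rotation.

**Lemma 2.3** *Under (H), the following hold.*

(i) $V\ge\sum_{k\le N}T_k^2b_k^2$.

(ii) *If $0<s<1/\max_{k\le N}\mu_k$, then $r_N(-s)\ge\exp(\Lambda s-Vs^2/2)$.*

*Proof* (i) For $2\le k\le N$,

$$(\alpha_k+\alpha_k^2)T_k=T_{k-1}(T_{k-1}-1)-\alpha_k^2T_k(T_k-1).$$

Multiply by $u_k^2$ and sum. Since $u_1=0$ and $T_N=1$,

$$\sum_{k\le N}(\alpha_k+\alpha_k^2)T_ku_k^2=\sum_{k\le N}T_k(T_k-1)(u_{k+1}^2-\alpha_k^2u_k^2)\ge\sum_{k\le N}T_k(T_k-1)b_k^2.$$

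Adding $\sum T_kb_k^2$ gives (i).

(ii) We have $r_N(-s)=X_{N+1}$, where $X_0=X_1=1$ and

$$X_{k+1}=(1+c_k)\big(X_k+\alpha_k(X_k-X_{k-1})\big),\qquad c_k=\frac{sb_k}{1-s\mu_k}.$$

By induction, $X_k$ and $X_k-X_{k-1}$ are polynomials in the $c_i$ with nonnegative coefficients. For a lower bound, we may therefore replace $c_k$ by $sb_k$. Then $L_k=\log(X_k/X_{k-1})$ satisfies $L_1=0$ and

$$L_{k+1}=\log(1+sb_k)+\varphi_k(L_k),\qquad\varphi_k(t)=\log\big(1+\alpha_k(1-e^{-t})\big).$$

For $t\ge0$, we have $0\le\varphi_k'\le\alpha_k$ and $\varphi_k''=-\varphi_k'(1+\varphi_k')\ge-(\alpha_k+\alpha_k^2)$. The first property gives $0\le L_k\le su_k$. The second, with $\log(1+t)\ge t-t^2/2$, then gives

$$L_{k+1}\ge\alpha_kL_k+sb_k-\tfrac12s^2q_k.$$

Summing by means of (4) proves (ii). □

The main step is to bound $V$ from the behavior on rotations. We use the anchor identity behind [3, Lemmas 2.1–2.2], together with the angular momentum of the orbit, which rules out cancellations in the velocity.

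**Proposition 2.4** *Under (H), suppose that $\mathcal M_k^{\rm rot}\le M$ for $1\le k\le N$. Then $\sqrt V\le48M^6Q_N$.*

*Proof* We may assume $V\ge Q_N^2$. Run (RIPA) from $x_0=x_1=1$ on the rotation defined by

$$\omega>0,\qquad\omega^2=\frac1{4M^2Q_N\sqrt V}.$$

Then $|x_k|\le M$ for $k\le N+1$, and $\omega^2\mu_k^2\le1/4$ for $k\le N$. By Cauchy–Schwarz and Lemma 2.3 (i),

$$\omega^2\sum_{k\le N}T_k\rho_k\mu_k^2\le\omega^2Q_N\sqrt V=\frac1{4M^2}. \tag{5}$$

The iteration reads $x_{k+1}=(1-\rho_km_k)y_k$, where $m_k=i\omega\mu_k/(1+i\omega\mu_k)$. Note that

$$\operatorname{Re}m_k=|m_k|^2\in\big[\tfrac45\omega^2\mu_k^2,\ \omega^2\mu_k^2\big],\qquad\operatorname{Im}m_k\ge\tfrac45\omega\mu_k.$$

Since $|1-\rho_km_k|^2=1-\rho_k(2-\rho_k)|m_k|^2\ge1-|m_k|^2$, we also have

$$|m_ky_k|^2\le\frac{|m_k|^2}{1-|m_k|^2}|x_{k+1}|^2\le\omega^2\mu_k^2M^2. \tag{6}$$

*Step 1: the radius.* Put $d_k=x_k-x_{k-1}$ and $\Delta_k=|x_k|^2-|x_{k-1}|^2$. We have

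$$|y_k|^2=|x_k|^2+\alpha_k\Delta_k+(\alpha_k+\alpha_k^2)|d_k|^2.$$

Consequently,

$$\Delta_{k+1}=\alpha_k\Delta_k+G_k-2\rho_k|m_ky_k|^2,\qquad G_k:=(\alpha_k+\alpha_k^2)|d_k|^2+\rho_k^2|m_ky_k|^2\ge0.$$

By (5) and (6), $2\sum_{k\le N}T_k\rho_k|m_ky_k|^2\le1/2$. The two formulas in (4) therefore give, for $k\le N$,

$$|x_k|^2\ge\tfrac12,\qquad|x_k|^2+\alpha_k\Delta_k\ge\tfrac12,\qquad\sum_{i\le N}T_iG_i\le|x_{N+1}|^2\le M^2. \tag{7}$$

In particular, $|y_k|^2\ge1/2$ and

$$\operatorname{Re}(\bar x_ky_k)=|x_k|^2+\tfrac12\alpha_k(\Delta_k+|d_k|^2)\ge\tfrac12.$$

*Step 2: the angular momentum.* Let $\ell_k=-\operatorname{Im}(\bar x_{k-1}x_k)=-\operatorname{Im}(\bar x_kd_k)$. Then $\ell_1=0$ and $\operatorname{Im}(\bar x_ky_k)=-\alpha_k\ell_k$. Hence

$$
\begin{aligned}
\ell_{k+1}&=(1-\rho_k|m_k|^2)\alpha_k\ell_k+\rho_k\operatorname{Im}(m_k)\operatorname{Re}(\bar x_ky_k)\\
&\ge(1-\rho_k|m_k|^2)\alpha_k\ell_k+\tfrac25\omega b_k.
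\end{aligned}
$$

By (5), $\sum_{k\le N}\rho_k|m_k|^2\le1/4$. The factors $1-\rho_k|m_k|^2$ are thus positive, and their product over any set of indices is at least $3/4$. Solving the recursion gives $\ell_k\ge\frac3{10}\omega u_k$, whence

$$|d_k|\ge\frac{3\omega u_k}{10M}.$$

*Step 3: conclusion.* We also have $\rho_k^2|m_ky_k|^2\ge\frac25\omega^2b_k^2$. Therefore $G_k\ge\omega^2q_k/(12M^2)$, and (7) yields $\omega^2V\le12M^4$. Substituting the value of $\omega$ proves the claim. □

### 2.3 Lower bound for the values

**Theorem 2.5** *Under (H), suppose that $\mathcal M_k^{\rm rot}\le M$ for $1\le k\le N$. Then*

$$\Lambda\le2S_N+48M^7Q_N. \tag{8}$$

*Moreover, there is $c>0$ such that, for $\Psi=c|\cdot|$ on $\mathbb R$ and $x_0=x_1=1$, every convex combination $\xi$ of the points $y_k,p_k,x_{k+1}$, $1\le k\le N$, satisfies*

$$\Psi(\xi)-\min\Psi\ge\frac1{8S_N+200M^7Q_N}. \tag{9}$$

*Proof* Take $s=1/(48M^6Q_N)$. Lemma 2.3 (ii), together with (2) and (3), gives

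$$\Lambda s-\tfrac12Vs^2\le\log M+2sS_N+s^2Q_N^2.$$

Here $Vs^2\le1$ by Proposition 2.4, and $s^2Q_N^2\le1/2$. Thus $s(\Lambda-2S_N)\le1+\log M\le M$, which is (8).

Put $\bar\Lambda=2S_N+50M^7Q_N$ and $c=1/(2\bar\Lambda)$. By (8), $\bar\Lambda\ge\Lambda+\mu_k$ for $k\le N$. Suppose that $p_i=y_i-c\mu_i$ for all $i<k$. Then (4) gives

$$y_k=1-c\sum_{i<k}T_{i,k}b_i\ge1-c\Lambda\ge\tfrac12+c\mu_k.$$

It follows that $p_k=y_k-c\mu_k\ge1/2$, and then that $x_{k+1}\ge1-c\Lambda\ge1/2$. By induction, all the points considered are at least $1/2$. Hence $\Psi(\xi)\ge c/2=1/(4\bar\Lambda)$. □

**Corollary 2.6** *Under (H), let $\mathcal E_N$ denote the error of the output $p_N$.*

(i) *If (RIPA) is stable and $Q_N=o(S_N)$, then $\liminf_N8S_N\mathcal E_N\ge1$.*

(ii) *If $\mu_k$ is constant, there is a choice of parameters with $\alpha_k\equiv0$ such that $8S_N\mathcal E_N\to1$ and $(x_k)$ converges weakly to a zero for every maximally monotone operator that has one.*

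*Proof* Assertion (i) follows from Lemma 2.1 and (9). Assertion (ii) follows from (i) and Lemma A.1, applied to $\mu A$. □

Lemma 2.1, inequality (9) and Corollary 2.6 (ii) together prove Theorem 1.1.

**Remark 2.7** The conditions $\alpha_k\in[0,1]$, $\rho_k\in\,]0,2]$, $(K_0)$ and $(K_1)$ of [3] imply stability, by [3, Theorem 2.6 (iii)]. Thus (9) applies to all the convergence regimes of that paper, including its ergodic averages. It also applies under any weaker conditions that still guarantee boundedness in Hilbert spaces. The assumption $Q_N=o(S_N)$ holds whenever $\mu_k$ has order $k^r$ with $r\ge-1$.

## 3 Methods with arbitrary memory

### 3.1 Inertia between blocks

Partition $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_J$, called blocks. Let $\lambda_j=\sum_{k\in I_j}\mu_k$. Let $\mathcal J_j$ be the map that applies the resolvents $J_{\mu_kA}$, $k\in I_j$, in order. Starting from $\Gamma_0=0$, define $\theta_j\in\,]0,1]$ and $\Gamma_j$ by

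$$\Gamma_j=\lambda_j/\theta_j^2,\qquad(1-\theta_j)\Gamma_j=\Gamma_{j-1}.$$

Set $\beta_1=0$ and $\beta_j=\theta_j(1/\theta_{j-1}-1)$ for $j\ge2$. The Block Inertial Proximal Algorithm is

$$\text{(BIPA)}\qquad w_{-1}=w_0=x_0,\qquad w_j=\mathcal J_j\big(w_{j-1}+\beta_j(w_{j-1}-w_{j-2})\big),$$

with output $w_J$. It is a predetermined method. Accelerating an outer loop around inner steps is a known principle [13,17], and the energy used below is the usual one [8,13]. What matters here is that amplification can occur only between blocks.

**Lemma 3.1** *For (BIPA), we have $0\le\beta_j\le\sqrt{\lambda_j/\lambda_{j-1}}$ for $j\ge2$, and*

$$\mathcal E_N\le2\Big(\sum_{j\le J}\sqrt{\lambda_j}\Big)^{-2},\qquad\mathcal M_N\le\prod_{j=2}^J(1+2\beta_j).$$

*Proof* Since $(\Gamma_j)$ increases, $\beta_j\le\theta_j/\theta_{j-1}\le\sqrt{\lambda_j/\lambda_{j-1}}$. Each $\mathcal J_j$ is nonexpansive and fixes every zero of $A$, which gives the bound on $\mathcal M_N$.

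Let $A=\partial\Psi$, with $\Psi(z)=\min\Psi=0$. A proximal step $p=J_{\mu A}y$ satisfies $\Psi(p)\le\Psi(y)$ and

$$2\mu(\Psi(p)-\Psi(x))\le\|y-x\|^2-\|p-x\|^2\quad\text{for all }x.$$

Summing over a block, we obtain

$$2\lambda_j\big(\Psi(\mathcal J_jy)-\Psi(x)\big)\le\|y-x\|^2-\|\mathcal J_jy-x\|^2. \tag{10}$$

Put $v_0=x_0$ and $v_j=w_{j-1}+(w_j-w_{j-1})/\theta_j$. The argument of $\mathcal J_j$ in (BIPA) equals $y=(1-\theta_j)w_{j-1}+\theta_jv_{j-1}$. Apply (10) with $x=(1-\theta_j)w_{j-1}+\theta_jz$, use convexity, and divide by $\theta_j^2$:

$$2\Gamma_j\Psi(w_j)+\|v_j-z\|^2\le2\Gamma_{j-1}\Psi(w_{j-1})+\|v_{j-1}-z\|^2.$$

For $j=1$ the first term on the right is absent, since $\theta_1=1$. Thus $\mathcal E_N\le1/(2\Gamma_J)$. Finally, $\Gamma_j-\Gamma_{j-1}=\sqrt{\lambda_j\Gamma_j}$ implies $\sqrt{\Gamma_j}-\sqrt{\Gamma_{j-1}}\ge\sqrt{\lambda_j}/2$. □

### 3.2 The balance between speed and amplification

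**Theorem 3.2** *Let $\mu_1,\dots,\mu_N>0$ and $M\ge1$. Put $K=\lfloor1+\log M\rfloor$, and define $\Sigma_K$ by (1).*

(i) *Every predetermined method with these proximal parameters and $\mathcal M_N^{\rm rot}\le M$ satisfies*
$$\mathcal E_N\ge10^{-5}\,\Sigma_K^{-2}.$$
*The bound already holds for quadratic functions of one variable.*

(ii) *For a suitable partition, (BIPA) satisfies $\mathcal M_N\le M$ and $\mathcal E_N\le288\,\Sigma_K^{-2}$.*

*Proof* (i) Write $r=r_N$, $\Sigma=\Sigma_K$ and $\tau_k=\sqrt{\mu_k}$. Set $\vartheta=2\Sigma/K$ and $s=1/(2\vartheta)$. Call an index $k$ *large* if $\tau_k\ge\vartheta$, and *small* otherwise.

*Step 1: the two kinds of indices.* Scan the indices in order, and close a block as soon as the sum of its $\mu_k$ reaches $\vartheta^2$. Fewer than $K$ blocks are closed, since otherwise merging the last ones would give $\Sigma\ge K\vartheta=2\Sigma$. Counting the possible remainder, we get a partition into at most $K$ blocks. Each contains at most one large index, and the sum of $\mu_k$ over its small indices is at most $2\vartheta^2$. Hence

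$$\sum_{\rm large}\tau_k\le\Sigma,\qquad s^2\sum_{\rm small}\mu_k\le K/2. \tag{11}$$

*Step 2: an auxiliary function.* Define $\varepsilon>0$ by $\varepsilon^2=\max_{0\le a\le s^2}a\,r(a)^2$. The functions $\Psi(x)=ax^2/2$ show that $\mathcal E_N\ge\varepsilon^2/2$. Consider

$$B(\zeta)=\prod_{\rm large}\frac{1-\tau_k\zeta}{1+\tau_k\zeta},\qquad F(\zeta)=\frac\zeta\varepsilon\,B(\zeta)\,r(-\zeta^2)$$

on the half-disc $D=\{|\zeta|\le s,\ \operatorname{Re}\zeta\ge0\}$. The poles due to small indices lie outside $D$, and $B$ cancels those in $D$ due to large indices. Thus $F$ is holomorphic near $D$. On the diameter of $D$, we have $|B|=1$ and therefore $|F|\le1$.

Let $\zeta\in D$. If $\operatorname{Re}\zeta^2\le0$, Lemma 2.2 gives $|B(\zeta)r(-\zeta^2)|\le M$. Otherwise (2) gives

$$|B(\zeta)r(-\zeta^2)|\le M\prod_{\rm large}\frac{|1+\tau_k^2\zeta^2|}{|1+\tau_k\zeta|^2}\prod_{\rm small}\frac{1+\mu_ks^2}{1-\mu_ks^2}\le Me^{3K/2}.$$

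The last inequality uses $|1+\tau_k\zeta|^2\ge1+\tau_k^2|\zeta|^2$, together with (3) and (11).

*Step 3: propagation to the origin.* We claim that $X:=s/\varepsilon\le54K$. We may assume $X\ge1$. Since $\log M<K$, Step 2 shows that $\log|F|\le E:=\log X+3K$ on $D$.

The harmonic function $h(\zeta)=\frac4\pi\operatorname{Re}\arctan(\zeta/s)$ has boundary values $0$ on the diameter and $1$ on the arc. By the two-constants theorem, $\log|F|\le Eh$. Moreover $h(\zeta)\le2|\zeta|/s$ for $|\zeta|\le s/2$.

Take $\delta=s/(2E)$, so that $\delta\le s/6$ and $\delta\le1/(24\Sigma)$. On the half-circle $|\zeta|=\delta$ in $D$, we have $|F|\le e$. By (11), we also have $|B|\ge1-2\delta\Sigma\ge11/12$ there. The map $\zeta\mapsto-\zeta^2$ sends this half-circle onto a full circle, so

$$|r(a)|\le3\varepsilon/\delta\qquad\text{for }|a|=\delta^2.$$

The function $r$ has no pole in $|a|\le\delta^2$, and $r(0)=1$. The maximum principle gives $\delta\le3\varepsilon$, that is,

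$$X\le6\log X+18K.$$

Since $6\log X\le X/2+9$, the claim follows. Therefore $\varepsilon\ge1/(216\Sigma)$, which proves (i).

(ii) Let $J=\max\{1,\lfloor(K-1)/3\rfloor\}$, so that $J\ge K/6$. In a partition realizing $\Sigma_K$, keep the $J$ blocks of largest mass (all of them if there are fewer) and merge the others into neighboring blocks. This shows that $\Sigma_J\ge\Sigma_K/6$. If $J=1$, take a single block. Then $\mathcal M_N\le1$, and Lemma 3.1 concludes.

If $J\ge2$, start from a partition realizing $\Sigma_J$. The blocks with $\sqrt{\lambda_j}<\Sigma_J/(2J)$ contribute at most $\Sigma_J/2$ in total. Merge them into the remaining blocks. The new partition satisfies

$$\tfrac12\Sigma_J\le\sum_j\sqrt{\lambda_j}\le\Sigma_J,\qquad\nu_j:=\frac{2J\sqrt{\lambda_j}}{\Sigma_J}\ge1.$$

Lemma 3.1 gives $\mathcal E_N\le8\Sigma_J^{-2}\le288\Sigma_K^{-2}$. It also gives $\beta_j\le\nu_j$, so $1+2\beta_j\le e^{3\nu_j/2}$. Since $\sum\nu_j\le2J$, we conclude that $\mathcal M_N\le e^{3J}\le e^{K-1}\le M$. □

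**Remark 3.3** By Cauchy–Schwarz, $\Sigma_K^2\le KS_N$. Every predetermined method therefore satisfies

$$\mathcal E_N\ge\frac{10^{-5}}{S_N\,(1+\log\mathcal M_N^{\rm rot})}. \tag{12}$$

For $\mu_k\equiv1$, blocks of nearly equal length show that $\Sigma_K^2$ lies between $\frac12N\min\{K,N\}$ and $N\min\{K,N\}$. Thus, for $1<q\le2$, an error of order $N^{-q}$ requires an amplification whose logarithm has order at least $N^{q-1}$, and this order is attained.

Up to a logarithmic factor, one fixed problem is slow for all stable methods.

**Proposition 3.4** *On $\ell^2$, let $\Psi(x)=\frac12\sum_{j\ge1}2^{-j}x(j)^2$ and $x_0=(1/j)_{j\ge1}$. For every stable predetermined method with $S_N\to+\infty$,*

$$\liminf_N\ S_N(\log S_N)^2\,\big(\Psi(\xi_N)-\min\Psi\big)>0.$$

*Proof* Let $M=\sup_N\mathcal M_N^{\rm rot}$, which is finite by Lemma 2.1. By Lemma 2.2 and (3), $|r_N|\le3M$ on the disc $|a|\le1/(3S_N)$. The Schwarz lemma gives $|r_N(a)-1|\le12MS_N|a|$ there. Let $j$ be the least integer with $2^j\ge24MS_N$. Then $r_N(2^{-j})\ge1/2$, so $\Psi(\xi_N)\ge2^{-j}/(8j^2)$. □

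## 4 Rates compatible with convergence

In this section $\mu_k\equiv1$. A method *achieves* a positive sequence $(\varepsilon_N)$ if $\mathcal E_N\le\varepsilon_N$ for all large $N$.

### 4.1 Nesterov's rate forces exponential divergence

Lemma 2.1 uses infinitely many rotations at once. At Nesterov's rate, a single rotation suffices. The argument is in the spirit of Leja's polynomial lemma.

**Proposition 4.1** *Suppose that a predetermined method with $\mu_k\equiv1$ satisfies $\liminf_NN^2\mathcal E_N<+\infty$. Then there are $\eta>0$ and a set $\Omega\subset\mathbb R$ of positive measure such that, for each $\omega\in\Omega$, we have $|r_N(i\omega)|\ge e^{\eta N}$ for infinitely many $N$.*

*Proof* By (12), there is $\eta>0$ such that $L_N:=\log\mathcal M_N^{\rm rot}\ge4\eta N$ for infinitely many $N$. Fix such an $N$. In the variable $w=(1-a)/(1+a)$, the function $r_N$ is a polynomial $P_N$ of degree at most $N$, and $\max_{|w|=1}|P_N|=e^{L_N}$.

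Let $\varrho=e^{-\eta}$. The maximum principle for $P_N(w)/w^N$ on $|w|\ge\varrho$ gives a point $w_0$ with $|w_0|=\varrho$ and $\log|P_N(w_0)|\ge L_N-\eta N$.

Let $U_N=\{|w|=1:\ |P_N(w)|\ge e^{\eta N}\}$, with normalized measure $|U_N|$. The function $\log|P_N|$ is subharmonic, and the Poisson kernel at $w_0$ is at most $2/(1-\varrho)$. Hence

$$L_N-\eta N\le\eta N+\frac2{1-\varrho}\,|U_N|\,L_N.$$

It follows that $|U_N|\ge(1-\varrho)/4$. The set of points belonging to infinitely many $U_N$ then has measure at least $(1-\varrho)/4$. Returning to the variable $\omega$ gives $\Omega$. □

### 4.2 Characterization of the attainable rates

**Theorem 4.2** *Let $(\varepsilon_N)$ be a positive sequence, and consider predetermined methods with $\mu_k\equiv1$.*

(i) *The following are equivalent:*

- (a) $\liminf_NN\varepsilon_N>0$;
- (b) *some stable method achieves $(\varepsilon_N)$;*
- (c) *some method achieves $(\varepsilon_N)$ and, from every starting point, converges strongly to a zero for every maximally monotone operator that has one, in every Hilbert space.*

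(ii) *The following are equivalent:*

- (a) $N^2\varepsilon_N\to+\infty$;
- (b) *some method achieves $(\varepsilon_N)$ and has bounded outputs on each rotation;*
- (c) *some method achieves $(\varepsilon_N)$ and, from every starting point, satisfies $\operatorname{dist}(\xi_N,\operatorname{zer}A)\to0$ whenever $A$ is maximally monotone on a finite-dimensional space and $\operatorname{zer}A$ is nonempty and bounded.*

*Proof* In both parts, (c) implies (b). The implication (b)⇒(a) follows from Lemma 2.1 and (12) in part (i), and from Proposition 4.1 in part (ii). One construction gives the two remaining implications.

We work in stages $j=1,2,\dots$, starting from $h_0=x_0$. Stage $j$ first performs one Halpern step,

$$h_j=\tfrac1{j+1}x_0+\tfrac j{j+1}J_Ah_{j-1}.$$

It then runs (BIPA) from $h_j$, with $K_j$ blocks of length $n_j$, where $K_jn_j=2^j$. The output $\xi_N$ is the final point of the last completed stage, or $x_0$ if there is none. This method is predetermined.

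By induction, $\|h_j-z\|\le\|x_0-z\|$ for every zero $z$. Stage $j$ ends after $N_j=2^{j+1}+j-2\le2^{j+2}$ evaluations. For $N_j\le N<N_{j+1}$, Lemma 3.1 therefore gives

$$\mathcal E_N\le\frac2{K_j^2n_j}\le\min\Big\{\frac{16}{K_jN},\ \frac{128\,n_j}{N^2}\Big\}. \tag{13}$$

The blocks of a stage have equal length, so all extrapolation coefficients lie in $[0,1]$.

*Part* (i), (a)⇒(c). For large $j$, take $K_j=K$, where $K$ is a power of two with $16/K<\liminf N\varepsilon_N$. By (13), the method achieves $(\varepsilon_N)$.

Wittmann's theorem [22] states that the Halpern iteration with these weights converges strongly to a fixed point, for every nonexpansive map of a Hilbert space that has one. Thus $h_j\to z$ for some $z\in\operatorname{zer}A$. By Lemma 3.1, the final point of stage $j$ is within $3^K\|h_j-z\|$ of $z$. Hence $\xi_N\to z$.

*Part* (ii), (a)⇒(c). Let $n_j$ be the largest integer power of two not exceeding

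$$\min\Big\{2^j,\ \tfrac1{128}\inf_{N\ge N_j}N^2\varepsilon_N\Big\},$$

with $n_j=1$ if this number is less than one. Then $n_j\to+\infty$, and the method achieves $(\varepsilon_N)$ by (13).

Let $Z=\operatorname{zer}A$. After a translation, $0\in Z$. Choose $R\ge\|x_0\|$ such that the closed ball of radius $R$ about $0$ contains all points within distance one of $Z$. The continuous functions $y\mapsto\operatorname{dist}(J_A^ny,Z)$ are nonincreasing in $n$. They tend pointwise to zero, because the proximal algorithm converges in finite dimension [7]. By Dini's theorem,

$$\eta_n:=\sup_{\|y\|\le3R}\operatorname{dist}(J_A^ny,Z)\longrightarrow0.$$

Take $j$ so large that $\eta_{n_j}\le1$. The starting point $h_j$ has norm at most $R$. If two successive points of (BIPA) have norm at most $R$, their extrapolation has norm at most $3R$. The next point is then within $\eta_{n_j}$ of $Z$, and so has norm at most $R$. By induction, the final point of the stage is within $\eta_{n_j}$ of $Z$. This proves (c). □

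The table collects the results for $\mu_k\equiv1$.

| Methods | Requirement on monotone inclusions | Best error on convex functions |
|---|---|---|
| (RIPA) under (H), values at $p_N$ | stability | $(1+o(1))/(8N)$ |
| predetermined | stability | $c/N$ for any $c>0$, but not $o(1/N)$ |
| predetermined | $\mathcal M_N\le M$ | order $1/(N\min\{N,1+\log M\})$ |
| predetermined | convergence to every nonempty bounded solution set in finite dimension | any $\varepsilon_N$ with $N^2\varepsilon_N\to+\infty$, but not $\mathcal O(1/N^2)$ |

## 5 Conclusion, perspective

For a constant proximal parameter, no weakening of the conditions of [3] can give Nesterov's rate while retaining convergence for all maximally monotone operators in Hilbert spaces. Within (RIPA), inertia cannot even improve the leading constant given by over-relaxation. Longer memory improves that constant, at the cost of an amplification that is exponential in the gain.

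These lower bounds concern coefficients fixed in advance. They do not cover on-line rules such as those mentioned in [3, Remark 2.7]. We have not optimized the constants in Theorem 3.2 or the power of $M$ in Theorem 2.5. We do not know whether Theorem 4.2 (ii) remains true for unbounded solution sets, or with convergence to a single point when the zero is not unique.

## Appendix A. Over-relaxation without inertia

The schedule below is due to Teboulle–Vaisbourd [20], and its proximal version is analyzed by Wang–Ma–Yang–Zhou [21]. We include a proof for completeness.

Set $\sigma_0=0$. Let $\rho_k\in\,]1,2[$ be the positive root of $\rho^2+\sigma_{k-1}\rho=2(\sigma_{k-1}+1)$, and put $\sigma_k=\sigma_{k-1}+\rho_k$. Then $\rho_k=2-2/(2+\sigma_k)$, so $\rho_k\to2$ and $\sigma_k\sim2k$.

**Lemma A.1** *Take these $\rho_k$, with $\alpha_k\equiv0$ and $\mu_k\equiv1$. Then $(x_k)$ converges weakly to a zero of $A$ whenever one exists. If $A=\partial\Psi$ and $z$ minimizes $\Psi$, then*

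$$\Psi(p_N)-\min\Psi\le\frac{\|x_0-z\|^2}{4(1+\sigma_{N-1})}.$$

*Proof* We have $\rho_k(2-\rho_k)\ge1/(k+1)$. Relaxed iterations of a firmly nonexpansive map with a fixed point converge weakly to a fixed point when $\rho_k\in[0,2]$ and $\sum\rho_k(2-\rho_k)=+\infty$ [7, Sect. 5.2]. This gives the first assertion.

Assume $z=0$ and $\min\Psi=0$. Put $g_k=x_k-p_k\in\partial\Psi(p_k)$ and $f_k=\Psi(p_k)\le\langle g_k,p_k\rangle$. Define

$$E_k=\sigma_{k-1}f_k+\tfrac12\sigma_{k-1}(\sigma_{k-1}+2)\|g_k\|^2+\tfrac12\|x_k\|^2.$$

Since $x_{k+1}=x_k-\rho_kg_k$,

$$\tfrac12\|x_{k+1}\|^2-\tfrac12\|x_k\|^2\le-\rho_kf_k-\tfrac12\rho_k(2-\rho_k)\|g_k\|^2.$$

Let $d=p_{k+1}-p_k=(1-\rho_k)g_k-g_{k+1}$. Convexity and monotonicity give

$$
\begin{aligned}
\sigma_k(f_{k+1}-f_k)&\le\sigma_k\langle g_{k+1},d\rangle+\tfrac12\sigma_k^2\langle g_{k+1}-g_k,d\rangle\\
&=\frac{\sigma_k^3}{2(\sigma_k+2)}\|g_k\|^2-\tfrac12\sigma_k(\sigma_k+2)\|g_{k+1}\|^2.
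\end{aligned}
$$

The definition of $\rho_k$ implies $\sigma_k^3/(\sigma_k+2)=\sigma_{k-1}(\sigma_{k-1}+2)+\rho_k(2-\rho_k)$. Adding the two inequalities therefore yields $E_{k+1}\le E_k$. Finally, since $x_N=p_N+g_N$,

$$E_N=\sigma_{N-1}f_N+\langle g_N,p_N\rangle+\tfrac12(\sigma_{N-1}+1)^2\|g_N\|^2+\tfrac12\|p_N\|^2\ge2(\sigma_{N-1}+1)f_N.$$

As $E_1=\|x_0\|^2/2$, the estimate follows. □

## References

1. Arjevani, Y., Shamir, O.: On the iteration complexity of oblivious first-order optimization algorithms. ICML (2016)
2. Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. NeurIPS (2021)
3. Attouch, H., Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math. Program. **184**, 243–287 (2020)
4. Attouch, H., Cabot, A.: Convergence rate of a relaxed inertial proximal algorithm for convex minimization. Optimization **69**, 1281–1312 (2020)
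5. Attouch, H., Peypouquet, J.: Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators. Math. Program. **174**, 391–432 (2019)
6. Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. AISTATS (2020)
7. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
8. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
9. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. **61**, 2813–2843 (2023)
10. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
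11. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
12. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
13. Güler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. **2**, 649–664 (1992)
14. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
15. Lee, J., Ryu, E.K., Yun, C.: Nesterov acceleration with operator decomposition. arXiv:2604.11105 (2026)
16. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
17. Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. **23**, 1092–1125 (2013)
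18. Montgomery-Smith, S.J.: The distribution of Rademacher sums. Proc. Am. Math. Soc. **109**, 517–522 (1990)
19. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022)
20. Teboulle, M., Vaisbourd, Y.: An elementary approach to tight worst case complexity analysis of gradient based methods. Math. Program. **201**, 63–96 (2023)
21. Wang, B., Ma, S., Yang, J., Zhou, D.: Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890 (2024)
22. Wittmann, R.: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486–491 (1992)
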